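# The Price of Pareto Efficiency in Blending Controllers

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that switches between a safe and a performant controller is judged by its total reward and its total cost. Ideally, both totals keep up with a Pareto-efficient blend of the controllers. The familiar $\sqrt T$ guarantees of multi-objective bandits do not promise this, because they control a Pareto gap or a scalar utility instead of each objective. We determine the best rate at which the promise can be kept. For every rule that designates an efficient blend, every algorithm falls behind it by $\Omega(T^{2/3})$ in some objective, in the worst case over environments. The rule is arbitrary, and the bound already holds with two objectives and three arms, or with two controllers and two stages. We match the bound up to logarithmic factors for any number of objectives and unknown finite dynamics. For this we construct a selection of an efficient point from a convex set that is Lipschitz up to a logarithmic factor. Finally, we show that no algorithm keeps its totals within $o(T^{5/8})$ of a deterministic efficient outcome, even one chosen to suit the algorithm and the horizon.

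## 1 Introduction

A designer who holds one safe and one performant controller would like to combine their merits. Gohari, Djeumou, Vinod and Topcu [1] proposed to learn a switching strategy between them with a multi-objective bandit algorithm. They proved an $\tilde O(\sqrt T)$ bound on Pareto regret, which compares the controllers' one-step feedback. Their motivating goal concerned the accumulated reward and cost, and they assessed it experimentally. This paper asks what can be guaranteed about the accumulated quantities.

We call a randomized choice of switching rules a *blend*. A blend is *efficient* if no other blend is as good in every objective and better in one. Efficiency captures the goal of [1]. If the safe controller maximizes safety and the performant controller maximizes reward, then every efficient blend earns at least as much as the former and is at least as safe as the latter.

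Efficient blends are usually plentiful, so the designer needs a rule that names one in each environment. We call such a rule a *target*. Examples include maximizing a weighted sum, ordering the objectives by priority, and using a bargaining solution. We measure regret by the largest amount by which an objective falls behind its target.

One particular bargaining target is known to require regret $T^{2/3}$ [5]. On the other hand, multi-objective bandits are no harder than scalar bandits in terms of Pareto regret [3]. One might therefore hope that a well-chosen target has regret $\sqrt T$. We show that none does.

We make three contributions.

- *Prove a $T^{2/3}$ lower bound for all targets.* We assume no continuity, symmetry or other axiom, and the algorithm may know both the target rule and the horizon.
- *Construct a target that attains this rate up to logarithms.* The guarantee holds for any number of objectives and accounts for the effect of switching on future states. It rests on an almost Lipschitz way of selecting an efficient point.
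- *Show that efficient learning cannot be predictable at the $\sqrt T$ scale.* On some instance, the totals of any algorithm deviate by $\Omega(T^{5/8})$ in expectation from every efficient outcome.

Section 2 sets up the problem and Section 3 states the results. Section 4 examines specific targets. Section 5 discusses earlier work, and Sections 6 and 7 conclude. The proofs are in the appendices.

## 2 Preliminaries and problem statement

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $[n]=\{1,\dots,n\}$. Vector inequalities are componentwise. A vector $u$ *dominates* $v$ if $u\ge v$ and $u\ne v$. A point of a set $S$ is *efficient* if no point of $S$ dominates it. For a nonempty compact convex set $S$, we denote the Euclidean projection onto $S$ by $\Pi_S$ and the distance to $S$ by $d_S$.

### 2.2 Blends and targets

An environment has a finite state space $\mathcal Z$, a set $\mathcal X$ of $K$ controllers, and $m$ objectives, all to be maximized. An episode starts from a fixed state and lasts $H$ stages. Running controller $x$ in state $z$ at stage $h$ produces a next state with law $p_h(\cdot\mid z,x)$ and a feedback vector with mean $\mu_h(z,x)\in[0,1/H]^m$. Both $p$ and $\mu$ are unknown. The case $H=1$ is the $K$-armed bandit.

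A *switching rule* is a map $\pi:[H]\times\mathcal Z\to\mathcal X$. Its value $v(\pi)\in[0,1]^m$ is the expected total feedback in an episode. The values of all blends form the polytope $S=\operatorname{conv}\{v(\pi)\}$.

In each of $T$ episodes, the algorithm chooses a rule $\pi_t$ using its past observations and its own randomness. We write $\bar v_T=\frac1T\sum_{t\le T}v(\pi_t)$. The realized total feedback differs from $T\bar v_T$ by a martingale of expected norm $O(\sqrt T)$, so the distinction does not affect our exponents.

**Definition 1.** Fix $\mathcal Z,K,H,m$. A *target* is any map $F$ that assigns to each environment $\mathcal E$ an efficient point $F(\mathcal E)$ of its set $S$.

**Definition 2.** The *minimax regret* of a target $F$ is
$$
\mathcal R_T(F)=\inf_{\text{algorithms}}\ \sup_{\mathcal E}\ T\cdot\mathbf E\Big[\max_{i\in[m]}\big(F(\mathcal E)-\bar v_T\big)_i\Big].
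$$

The maximum is nonnegative because $F(\mathcal E)$ is efficient. It is taken inside the expectation because a surplus of safety in one run does not repair a deficit in another.

To compare this with Pareto regret [1, 2], take arms with means $(1,0)$, $(0,1)$ and $(0.4,0.4)$. No arm dominates another, so always pulling the third has zero Pareto regret. The even blend of the first two is better in both objectives, however, and pulling the third incurs linear regret against every target.

### 2.3 Problem statement

We consider all environments that satisfy the following condition.

**Assumption 1 (Subgaussian feedback).** Given $(h,z,x)$, the feedback and next state are drawn from a fixed joint law, independently of the past. Each centered coordinate of the feedback is $1$-subgaussian. Different objectives may have different noise terms.

**Problem 1.** Find the slowest growth of $\mathcal R_T(F)$ that any target achieves.

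**Problem 2.** Decide whether an algorithm can keep $T\bar v_T$ within $\tilde O(\sqrt T)$ of a deterministic efficient outcome, when that outcome may also depend on the algorithm and on $T$.

## 3 Theoretical contributions

We begin with the lower bound.

**Theorem 1 (No target beats $T^{2/3}$).** *Let $m\ge2$. Suppose that $K\ge3$, or that $K$, $H$ and $|\mathcal Z|$ are all at least $2$. Then every target $F$ satisfies*
$$
\liminf_{T\to\infty}\ \mathcal R_T(F)/T^{2/3}>0 .
$$

*Proof.* See Appendices A and B.

The hard instances must depend on $F$, and we locate them by contradiction. Suppose the target lies strictly between two arms in the plane. A third arm below their line is costly to sample, so regret $o(T^{2/3})$ forces the target to ignore it. Moving the arms one at a time, we can then shrink or extend the segment without moving the target. Thus fast learning implies a form of Nash's independence of irrelevant alternatives [9].

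Next we shrink the segment and rotate it in small steps, recentering it after each step. Rotations of a short segment are hard to detect, so the target barely moves. We end with a nearly vertical segment whose target is its midpoint. Such a target pays heavily in one objective for a tiny gain in the other, and verifying that the gain exists costs $T^{2/3}$.

For the upper bound we need a target that changes little when $S$ is estimated. Projecting the point $2\cdot\mathbf 1$ onto $S$ gives an efficient point, but an error $\varepsilon$ in $S$ can move it by order $\sqrt\varepsilon$. This happens when a segment of length $\sqrt\varepsilon$ is tilted. Averaging projections improves stability, but the average need not be efficient.

We obtain both properties by repeatedly moving halfway toward an averaged projection. Let $U$ be uniform on the unit ball of $\mathbb R^m$, and define
$$
\lambda_k=\frac1{2(k+1)(k+2)},\qquad \xi_0=2\cdot\mathbf 1,\qquad
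\xi_{k+1}=\tfrac12\xi_k+\tfrac12\,\mathbf E\,\Pi_S\big(\xi_k+2^{-k}\lambda_kU\big).\tag{1}
$$

**Theorem 2 (Almost Lipschitz efficient selection).** *For every nonempty compact convex $S\subseteq[0,1]^m$, the sequence (1) converges to a point $\Phi(S)\in S$. This point maximizes $w\cdot s$ over $s\in S$ for some $w\in[\frac12,\frac52]^m$, and is therefore efficient. If two such sets $S,S'$ have Hausdorff distance at most $\varepsilon\in(0,\frac12]$, then*
$$
\|\Phi(S)-\Phi(S')\|\le14\,m\,\varepsilon\,\lceil\log_2(1/\varepsilon)\rceil^3 .
$$

*Proof.* See Appendix C.

Algorithm 1 estimates the values of all switching rules and then commits to the estimated target. Its exploration phase follows the reward-free method of Kaufmann et al. [15]. For $T\ge2$, set
$$
\iota=\log(3mH|\mathcal Z|KT^2),\quad \beta=3\sqrt{|\mathcal Z|+\iota},\quad L=\lceil\log_2T\rceil,\quad G=mL^3\beta H^2\sqrt{|\mathcal Z|K}.
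$$

> **Algorithm 1: Blending toward a stable target**
>
> **Input:** controllers $\mathcal X$ and horizon $T$. Set $n=\min\{T,\lceil(GT)^{2/3}\rceil\}$.
>
> 1. For $t=1,\dots,n$:
>    - Let $N_t(h,z,x)$ count the past visits to $(h,z,x)$. Set $b_t=\min\{1,\beta/\sqrt{N_t}\}$, with $b_t=1$ if $N_t=0$.
>    - Form the empirical transitions $\hat p_t$ and the empirical means $\hat\mu_t$, clipped to $[0,1/H]^m$. Use arbitrary valid values at unvisited triples. Let $\hat v_t(\pi)$ be the value of $\pi$ in this model.
>    - Run a rule $\pi_t$ that maximizes the expectation of $\sum_hb_t(h,z_h,x_h)$ under $\hat p_t$. Call the maximum $u_t$.
> 2. Take $\tau\in\arg\min_{t\le n}u_t$ and put $\hat S=\operatorname{conv}\{\hat v_\tau(\pi)\}$.
> 3. Choose a distribution $\alpha$ with $\sum_\pi\alpha_\pi\hat v_\tau(\pi)=\Phi(\hat S)$.
> 4. For $t>n$, draw $\pi_t$ independently from $\alpha$.

**Theorem 3 (A target that attains $T^{2/3}$).** *In every environment and for every $T\ge2$, Algorithm 1 satisfies*
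$$
T\cdot\mathbf E\|\bar v_T-\Phi(S)\|\le123\,m^{7/6}\big(\beta^2H^4|\mathcal Z|K\big)^{1/3}\,T^{2/3}\lceil\log_2T\rceil^2 .
$$
*In particular, the target $F=\Phi(S)$ has $\mathcal R_T(F)=\tilde O(T^{2/3})$.*

*Proof.* See Appendix D.

Under the hypotheses of Theorem 1, these results solve Problem 1 up to logarithmic factors.

We turn to Problem 2. Any efficient point $s\ge\bar v_T$ satisfies $\|s-\bar v_T\|\le\mathbf 1\cdot(s-\bar v_T)$. A scalar bandit algorithm applied to the sum of the objectives therefore ends within $\tilde O(\sqrt T)$ of *some* efficient outcome. That outcome is random, and our last theorem shows that its randomness cannot be removed.

**Theorem 4 (Horizon-dependent targets).** *Let $H=1$, $K=3$ and $m=2$. There is an absolute constant $T_0$ such that, for every $T\ge T_0$ and every algorithm, some Gaussian instance satisfies*
$$
T\cdot\mathbf E\|\bar v_T-s\|>10^{-4}\,T^{5/8}\qquad\text{for every efficient }s\in S .
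$$

*Proof.* See Appendices A and E.

## 4 Examples

**Weighted sums.** A target that maximizes the sum of the objectives has linear regret. With $\varepsilon=T^{-1/2}$, compare the arms $(1,0),(0,1-\varepsilon),(0,0)$ with the arms $(1-\varepsilon,0),(0,1),(0,0)$. The targets are $(1,0)$ and $(0,1)$. Lemma 1 in Appendix A then gives regret at least $T/10$ for $T>100$.

**Maximal loss.** Gohari et al. [1] choose the arm whose largest loss in an individual objective is smallest. We can apply their criterion to blends. Let $I_i=\max_{s\in S}s_i$, and minimize $\max_i(I_i-s_i)$ over $s\in S$. For two objectives this is the equal-loss bargaining solution [11]. By Theorem 1 and the next result, no target has a better regret exponent.

**Proposition 1.** *For $m=2$, the minimizer is unique, efficient and $3\sqrt2$-Lipschitz in the Hausdorff distance. It may replace $\Phi$ in Algorithm 1 and Theorem 3.*

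*Proof.* See Appendix F.

This stability fails for three objectives. Take the arms $(1,0,0)$, $(0,1,0)$ and $(\frac12-\varepsilon,\frac12-\varepsilon,\frac14)$. The only efficient minimizer is $(\frac12,\frac12,\frac14)$ at $\varepsilon=0$ and $(\frac12,\frac12,0)$ for small $\varepsilon>0$. Theorem 2 removes such jumps in every dimension.

**Two controllers without dynamics.** The bandit case of Theorem 1 needs its third arm.

**Proposition 2.** *For $H=1$, $K=2$ and any $m$, some target has $\mathcal R_T(F)=O(\sqrt{mT\log(mT)})$.*

*Proof.* See Appendix F.

Together with the classical scalar bounds [17], this completes the picture for bandits with $K\ge2$. The best regret exponent over all targets is $1/2$ if $m=1$ or $K=2$, and $2/3$ otherwise.

## 5 Related work

Pareto regret was introduced by Drugan and Nowé [2] and applied to blending in [1]. Guan and Xu [3] show that it behaves like the regret of the easiest single objective. For a concave Lipschitz utility of the average feedback, Agrawal and Devanur [4] obtain regret $\tilde O(\sqrt T)$. Their result brings every objective up to the max–min level of Kalai's egalitarian solution [10]. This is consistent with Theorem 1, because that level can be dominated. Neither guarantee compares each objective with a fixed efficient blend.

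The closest work is that of Tossou, Dimitrakakis, Rzepecki and Hofmann [5]. They measure regret by the larger of two players' shortfalls, as in Definition 2. For the leximin egalitarian solution of a repeated game, they prove upper and lower bounds of order $T^{2/3}$, up to logarithms. Step 1 of our Appendix B uses the mechanism they identify, in which a small error in one objective causes a large loss in the other. Hüyük and Tekin [6] obtain $\tilde O(T^{2/3})$ for a priority-based lexicographic regret, and costly information produces the same exponent in partial monitoring [18]. Each of these results concerns a prescribed benchmark. Theorem 1 lets the designer choose the benchmark.

Chen and Lu [7] study the standard deviation of pull counts in scalar bandits. For algorithms with sublinear regret, they prove that the product of its worst-case value and the worst-case regret is $\Omega(T^{3/2})$. Like them, we turn indistinguishability into a bound on fluctuations. Their obstruction already occurs with two arms, whereas value vectors concentrate at the $\sqrt T$ scale in that case, as the proof of Proposition 2 shows. Xu [8] studies uniform sampling of the non-dominated arms. The example in Section 2.2 shows that this blend need not be efficient.

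Finally, our upper bound borrows several tools. The Steiner point is a classical Lipschitz selection obtained by averaging [12], but it is generally not efficient. We use the ball-averaging identity familiar from bandit convex optimization [13], and our geometrically shrinking perturbations resemble iterative localization in private optimization [14]. Reward-free exploration [15] was applied to vector-valued feedback in [16]. To our knowledge, the selection in Theorem 2 and the bounds in Theorems 1 and 4 are new.

## 6 Conclusions and future work

We determined the best exponent at which an agent can keep up with an efficient blend in every objective. With at least two objectives it is $2/3$, as soon as there are three controllers, or two controllers with two states and two stages.

Three questions remain open. We do not know whether the logarithms in Theorem 2 are necessary for $m\ge3$. For horizon-dependent targets, our results place the exponent between $5/8$ and $2/3$ without determining it. We have also not optimized the dependence on the size of the environment or the cost of computing $\Phi$.

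## 7 Broader impacts

A small Pareto regret should not be read as a prediction of the safety cost that a deployed system will accumulate. Our results quantify how uncertain that cost must be for an efficient learner. Our positive guarantee also concerns totals only. Algorithm 1 explores deliberately, so a system in which one failure is unacceptable needs a separate safeguard.

# Appendices

## A Lemmas on three-armed instances

In Appendices A, B and E, an *instance* is a triple $\mu=(\mu_1,\mu_2,\mu_3)$ of points in $[0,1]^2$. Arm $a$ returns a Gaussian vector with mean $\mu_a$ and identity covariance. We write $q$ for the vector of pull frequencies and $q\mu=\sum_aq_a\mu_a=\bar v_T$. For $\theta\in[0,\pi/2]$, put
$$
e_\theta=(\cos\theta,-\sin\theta),\qquad n_\theta=(\sin\theta,\cos\theta).
$$

We treat two losses together.

- *One-sided case.* The loss is $\ell_\mu(q)=\max_i(F(\mu)-q\mu)_i$. We fix $\kappa\in(0,1)$ and call $\theta$ *admissible* if $\sin\theta,\cos\theta\ge\kappa$.
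- *Two-sided case.* The loss is $\ell_\mu(q)=\|F(\mu)-q\mu\|$. We set $\kappa=1$ and call every $\theta\in[0,\pi/2]$ admissible.

Fix a target $F$, a horizon $T$ and a number $R\ge\sqrt T$, and set
$$
\delta=R/T\ge T^{-1/2},\qquad \eta=22\delta/\kappa^2 .
$$
Throughout this appendix we assume that some algorithm has $\mathbf E_\mu\ell_\mu(q)\le\delta$ for every instance $\mu$.

**Lemma 1 (A common outcome).** *If $\sum_aT\,\mathbf E_\mu[q_a]\,\|\mu_a-\mu_a'\|^2\le1$, then some frequency vector $q$ satisfies both $\ell_\mu(q)\le5\delta$ and $\ell_{\mu'}(q)\le5\delta$.*

*Proof.* By the divergence decomposition [17, Lemma 15.1], the relative entropy between the two laws of the history is half the stated sum. By Pinsker's inequality their total variation distance is at most $1/2$. By Markov's inequality each of the two events has probability at least $4/5$ under its own instance. Under $\mu$ their probabilities therefore sum to at least $4/5+3/10>1$. ∎

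Suppose that $\theta$ is admissible and $n_\theta\cdot\mu_a\le n_\theta\cdot F(\mu)$ for all $a$. Then every $q$ satisfies
$$
\sum_aq_a\,n_\theta\cdot(F(\mu)-\mu_a)\le\sqrt2\,\ell_\mu(q),\qquad \|q\mu-F(\mu)\|\le2\ell_\mu(q)/\kappa.\tag{2}
$$
Indeed, $w=q\mu-F(\mu)$ has $w\ge-\ell_\mu(q)\mathbf 1$, which gives the first inequality. The second is immediate in the two-sided case. In the one-sided case, combining $w\ge-\ell_\mu(q)\mathbf 1$ with $n_\theta\cdot w\le0$ gives $|w_i|\le\ell_\mu(q)/\kappa$ for both $i$.

For the next lemma, let $\theta$ be admissible. Fix two arms at points $A$ and $B$, where $B-A$ is a positive multiple of $e_\theta$. Write $F(C)$ for the target when the remaining arm is at $C$, and call $g(C)=n_\theta\cdot(A-C)$ the *depth* of $C$. For $D>0$, let
$$
\Lambda(D)=\big(10\sqrt{RD}+3\big)\eta .
$$

**Lemma 2 (Moving the spare arm).** *Let $C,C'$ have nonnegative depth and $\|C-C'\|\le D$. Suppose that $C$, $C'$, $C-Dn_\theta$ and $C'-Dn_\theta$ lie in the unit square. If $F(C)$ lies on $[A,B]$ at distance more than $\Lambda(D)$ from both ends, then $F(C')\in[A,B]$ and $\|F(C')-F(C)\|\le\Lambda(D)$.*

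*Proof.* We first prove the statement with $\eta$ in place of $\Lambda(D)$ for a *short move*, meaning that
$$
\|C-C'\|^2\le\max\{1/T,\ g(C)/(2R)\}.
$$
Let $\mu,\mu'$ be the two instances and let $q_C$ be the frequency of the moving arm. By (2), $q_C\,g(C)\le\sqrt2\,\ell_\mu(q)$. Taking expectations shows that Lemma 1 applies. The vector $q$ it provides satisfies
$$
\|q\mu-q\mu'\|^2\le q_C\|C-C'\|^2\le\max\Big\{\frac1T,\frac{5\sqrt2\,\delta}{2R}\Big\}\le\frac4T\le4\delta^2 .
$$
With (2), this yields $\|q\mu'-F(C)\|\le12\delta/\kappa$. Put $Q=F(C')$.

In the one-sided case,
$$
Q\le q\mu'+5\delta\mathbf 1\le F(C)+(17\delta/\kappa)\mathbf 1 .
$$
Both $A_2-F(C)_2$ and $B_1-F(C)_1$ exceed $\kappa\eta=22\delta/\kappa$. Hence $Q_2<A_2$ and $Q_1<B_1$. Since $A$ does not dominate $Q$, we also have $Q_1>A_1$. So $[A,B]$ contains a point with first coordinate $Q_1$. That point is at least $Q$, because all arms have nonnegative depth, and by efficiency it equals $Q$. Now (2) applies to $\mu'$ and gives $\|Q-q\mu'\|\le10\delta/\kappa$. Thus $\|Q-F(C)\|\le22\delta/\kappa\le\eta$.

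In the two-sided case, $\|Q-F(C)\|\le17\delta<\eta$ directly. The orthogonal projection of $Q$ onto the line through $A$ and $B$ therefore lies in $[A,B]$. This projection is $Q+g(Q)n_\theta\ge Q$, so by efficiency it equals $Q$.

For a general move, follow the path
$$
C\ \to\ C-Dn_\theta\ \to\ C'-Dn_\theta\ \to\ C' .
$$
Cut the first and last legs at distances $\min\{D,j^2/(18R)\}$ from $C$ and $C'$ respectively, for $j=0,1,\dots,\lceil\sqrt{18RD}\rceil$. Piece $0$ has length at most $1/(18R)\le T^{-1/2}$. Piece $j\ge1$ has length at most $j/(6R)$ and depth at least $j^2/(18R)$ throughout. Each piece is thus a short move in either direction.

The middle leg has depth at least $D$, so it splits into at most $\sqrt{2RD}+1$ short moves. In total there are at most $10\sqrt{RD}+3$ short moves. By induction, before each of them the target is on $[A,B]$ and has moved by at most $\Lambda(D)-\eta$. It is then more than $\eta$ from both ends, so the short-move statement applies. ∎

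Let $O=(\frac12,\frac12)$ and $\rho=1/20$. A *frame* with center $P$, radius $r$ and angle $\theta$ is an instance whose arms are, in some order,
$$
P-re_\theta,\qquad P+re_\theta,\qquad P-rn_\theta,
$$
where $\|P-O\|\le\rho$ and $0<r\le\rho$. The segment between the first two points is its *base*. The third point is dominated by $P$, so the target lies on the base. We write the target as $P+\varphi re_\theta$ and call $\varphi\in[-1,1]$ its *position*.

**Lemma 3 (Turning a frame).** *Let two frames have the same center, radius $r$ and order of arms. If their angles are admissible and $r|\theta-\theta'|\le T^{-1/2}$, then their positions satisfy $r|\varphi-\varphi'|\le\eta$.*

*Proof.* Each arm moves by at most $T^{-1/2}\le\delta$, so Lemma 1 applies. By (2) for both frames, the targets are within $20\delta/\kappa+\delta$ of each other. Since $r\|e_\theta-e_{\theta'}\|\le\delta$, we obtain $r|\varphi-\varphi'|\le22\delta/\kappa\le\eta$. ∎

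**Lemma 4 (Changing the base).** *Take a frame with admissible angle $\theta$, radius $r$ and target $Q$. Choose a radius $r'\le\rho$ and a center $P'$ on the line of its base, with $\|P'-O\|\le\rho$. Put $\Lambda=\Lambda(4\max\{r,r'\})$. Suppose that $Q$ lies in both the old base and $[P'-r'e_\theta,P'+r'e_\theta]$, at distance more than $3\Lambda$ from all four ends. Then a frame with center $P'$, radius $r'$ and angle $\theta$ has its target within $3\Lambda$ of $Q$. Its order of arms depends only on the original order.*

*Proof.* Let the bases be $[A,B]$ and $[A',B']$. Apply Lemma 2 three times:

1. Keep the arms at $A$ and $B$, and move the third arm to $B'$.
2. Keep the arms at $A$ and $B'$, and move the arm at $B$ to $A'$.
3. Keep the arms at $A'$ and $B'$, and move the arm at $A$ to $P'-r'n_\theta$.

All these points are within $2\max\{r,r'\}$ of $Q$, so $D=4\max\{r,r'\}$ bounds each move. The paths stay within $6\rho<1/2$ of $O$. Each move shifts the target along the line by at most $\Lambda$, which leaves the margin needed for the next. ∎

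## B Proof of Theorem 1

**Reduction to three arms.** Given an instance $\mu$, we build an environment with deterministic transitions in which only one stage gives feedback. If $K\ge3$, this is stage 1. Otherwise it is stage 2, and the two controllers lead to two different states at stage 1. In both cases a switching rule selects one of at least three state–controller pairs at that stage.

Three of these pairs return the samples of the three arms, divided by $H$, in the first two objectives. All other feedback is zero. Since the means are nonnegative, the first two coordinates of $HF$ define a target for three-armed instances.

A bandit algorithm can simulate any algorithm for these environments. When a pair with zero feedback is selected, it pulls arm 1 and ignores the sample, which can only increase its value vector. Its regret is at most $H$ times the simulated regret. It therefore suffices to treat three-armed instances.

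**Setup.** Suppose the theorem fails. Then there are infinitely many horizons $T$, each with a number $R\ge\sqrt T$ and an algorithm of regret at most $R$, such that $R/T^{2/3}\to0$. All limits below are along these horizons. We use the one-sided case of Appendix A. For each fixed $\kappa$,
$$
\eta\to0,\qquad \eta\sqrt R\to0,\qquad \eta^2\sqrt T\to0.\tag{3}
$$

Call a frame *balanced* if its target is its center. By (3), the error in Lemma 4 tends to zero, while the frames and their targets do not depend on $T$. This gives an exact statement.

> **(∗)** Let a frame with angle $\theta\in(0,\pi/2)$ have its target $Q$ strictly inside its base, with $\|Q-O\|\le\rho$. Then for every $r'\in(0,\rho]$ there is a balanced frame with center $Q$, radius $r'$ and angle $\theta$.

**Step 1: steep and flat frames are not balanced.** Choose one horizon for which $R\ge4$, $\delta\le1/400$ and $\delta\sqrt R<1/200$. Put $\kappa=R^{-1/2}$, $\theta_1=\arccos\kappa$ and $\sigma=\sin\theta_1$. Then $\sigma\ge1/2\ge\kappa$. We claim that every frame with radius $\rho$ and angle $\theta_1$ has $\varphi<0$.

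Such a frame $\mu$ has arms
$$
A=P+\rho(-\kappa,\sigma),\qquad B=P+\rho(\kappa,-\sigma),\qquad C=P-\rho(\sigma,\kappa).
$$
Obtain $\mu'$ by moving $B$ to $B'=P+\rho(-\kappa,-\sigma)$. In $\mu'$, the arm $A$ dominates the other two, so $F(\mu')=A$. The second objective gives $\ell_{\mu'}(q)\ge\rho q_B$. Hence
$$
T\,\mathbf E_{\mu'}[q_B]\,\|B-B'\|^2\le(R/\rho)(2\rho\kappa)^2=4\rho\le1 .
$$
Lemma 1, with the roles of the instances exchanged, gives a vector $q$ with $q_B\le5\delta/\rho\le1/4$ and $\ell_\mu(q)\le5\delta$. If $\varphi\ge0$, then $F(\mu)_1\ge P_1$, and the first objective gives
$$
5\delta\ge P_1-(A_1+2\rho\kappa q_B)=\rho\kappa(1-2q_B)\ge\kappa/40 .
$$
This contradicts $\delta\sqrt R<1/200$ and proves the claim.

Exchanging the objectives shows that every frame with radius $\rho$ and angle $\theta_0=\pi/2-\theta_1$ has $\varphi>0$. From now on $\kappa$, $\theta_0$ and $\theta_1$ stay fixed while the horizon grows. The admissible angles are $[\theta_0,\theta_1]$.

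**Step 2: some frame is balanced.** Consider the frames with center $O$, radius $\rho$ and a fixed order of arms. Lemma 3 and $\eta\to0$ show that $\varphi$ is continuous in $\theta\in[\theta_0,\theta_1]$. By Step 1 it changes sign, so one of these frames is balanced.

**Step 3: a steep frame is balanced.** Take a large horizon and set $r=2\eta\le\rho$. Suppose a balanced frame has an admissible angle $\theta$ and a center $P$ with $\|P-O\|\le\rho-\eta$. By (∗) we may take its radius to be $r$.

Turn it to any admissible $\theta'$ with $|\theta-\theta'|\le1/(r\sqrt T)$. By Lemma 3 the new target is within $\eta$ of $P$, so it is strictly inside the base. By (∗) there is a balanced frame with angle $\theta'$ whose center is within $\eta$ of $P$.

Starting from the frame of Step 2, we reach $\theta_1$ in at most $\pi\eta\sqrt T+1$ such operations. The center moves by at most $\pi\eta^2\sqrt T+\eta$ in total. This tends to zero by (3), so every operation is valid for a sufficiently large horizon.

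A final use of (∗) gives a balanced frame with radius $\rho$ and angle $\theta_1$. This contradicts Step 1. ∎

## C Proof of Theorem 2

We use four standard properties of projection onto a closed convex set. Write $\nu(\xi)=\xi-\Pi_S(\xi)$.

- Both $\Pi_S$ and $\nu$ are $1$-Lipschitz.
- Every point between $\xi$ and $\Pi_S(\xi)$ projects to $\Pi_S(\xi)$.
- For all $s\in S$, $\ \nu(\xi)\cdot(s-\Pi_S(\xi))\le0$.
- The function $d_S^2/2$ is continuously differentiable, with gradient $\nu$.

Put $r_k=2^{-k}\lambda_k$. Note that $\lambda_k\le1/4$ and $\sum_{k\ge0}\lambda_k=1/2$.

**Convergence and efficiency.** The midpoint $c_k=(\xi_k+\Pi_S(\xi_k))/2$ satisfies $\nu(c_k)=\nu(\xi_k)/2$ and $\|\xi_{k+1}-c_k\|\le r_k/2$. The vectors $w_k=2^k\nu(\xi_k)$ therefore obey
$$
\|w_{k+1}-w_k\|=2^{k+1}\|\nu(\xi_{k+1})-\nu(c_k)\|\le\lambda_k .
$$
Since $w_0\in[1,2]^m$, all $w_k$ lie in $[\frac12,\frac52]^m$ and converge to some $w$ in that cube. It follows that
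$$
d_S(\xi_k)\le\tfrac52\sqrt m\,2^{-k},\qquad \|\xi_{k+1}-\xi_k\|\le\tfrac12\big(d_S(\xi_k)+r_k\big)\le\tfrac32\sqrt m\,2^{-k}.
$$
So $\xi_k$ converges to a point $\Phi(S)\in S$, and
$$
\|\xi_k-\Phi(S)\|\le3\sqrt m\,2^{-k}.\tag{4}
$$
Passing to the limit in $w_k\cdot(s-\Pi_S(\xi_k))\le0$ gives $w\cdot s\le w\cdot\Phi(S)$ for all $s\in S$.

**Stability.** Let $\xi_k'$ be the iterates for $S'$, and put $f=(d_{S'}^2-d_S^2)/2$. Then $\nabla f=\Pi_S-\Pi_{S'}$. Since $|d_S-d_{S'}|\le\varepsilon$, we have $|f|\le\varepsilon(d_S+\varepsilon/2)$.

Let $V$ be uniform on the unit sphere. The divergence theorem gives
$$
\mathbf E\,\nabla f(\xi+rU)=\frac mr\,\mathbf E\big[f(\xi+rV)\,V\big],
$$
and $\mathbf E|e\cdot V|\le m^{-1/2}$ for every unit vector $e$. Let $N=\lceil\log_2(1/\varepsilon)\rceil$. For $k<N$ we have $\varepsilon\le2^{-k}$, so
$$
\big\|\mathbf E(\Pi_S-\Pi_{S'})(\xi_k+r_kU)\big\|\le\frac{\sqrt m}{r_k}\,\varepsilon\Big(d_S(\xi_k)+r_k+\frac\varepsilon2\Big)\le\frac{4m\varepsilon}{\lambda_k}.
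$$
The update (1) for $S'$ is $1$-Lipschitz in the current iterate. Hence
$$
\|\xi_{k+1}-\xi_{k+1}'\|\le\|\xi_k-\xi_k'\|+2m\varepsilon/\lambda_k\qquad(k<N).
$$
Since $\sum_{k<N}1/\lambda_k=\frac23N(N+1)(N+2)\le4N^3$, we get $\|\xi_N-\xi_N'\|\le8m\varepsilon N^3$. Applying (4) to both sequences adds at most $6\sqrt m\,\varepsilon$, which proves the bound. ∎

## D Proof of Theorem 3

The claimed bound equals $123\sqrt m\,(GT)^{2/3}$. It is trivial if $(GT)^{2/3}>T$, so we assume $n=\lceil(GT)^{2/3}\rceil$.

**Concentration.** Consider the first $j\le T$ samples at a triple $(h,z,x)$. Their mean has sup-norm error at most $\sqrt{2\iota/j}$, except with probability $2me^{-\iota}$. Clipping does not increase this error.

By Hoeffding's inequality over all subsets of $\mathcal Z$, their empirical transition law has total variation error at most $\sqrt{(|\mathcal Z|+\iota)/(2j)}$, except with probability $e^{-\iota}$.

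A union bound over triples and $j$ gives an event $\Omega$, of probability at least $1-1/T$, on which all these bounds hold. On $\Omega$, the two errors sum to at most $\beta/\sqrt{N_t}$ at every visited triple.

**Estimating all values.** Let $J^{p,f}$ be the expected total of a scalar stage reward $f$ under transitions $p$ and a fixed rule $\pi$. Let $J_{h+1}^{p,f}$ be the corresponding value function from stage $h+1$. Telescoping gives
$$
J^{p,f}-J^{p',f'}=\mathbf E^{p'}_\pi\sum_h\Big[f_h-f_h'+(p_h-p_h')\cdot J_{h+1}^{p,f}\Big](z_h,x_h).\tag{5}
$$

Apply (5) to objective $i$ in the true model and the empirical model. The value function lies in $[0,(H-h)/H]$, so each bracket has absolute value at most $1$. On $\Omega$ it is therefore at most $b_t$, and
$$
\max_\pi\|v(\pi)-\hat v_t(\pi)\|_\infty\le u_t .
$$

Let $W_t$ be the expectation of $\sum_hb_t$ under $\pi_t$ and the true transitions. Apply (5) to $(\hat p_t,b_t)$ and $(p,b_t)$. The value function now lies in $[0,H]$, and on $\Omega$ the total variation error is at most $b_t$. Hence $u_t\le(1+H)W_t\le2HW_t$ on $\Omega$.

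A triple visited $N\ge1$ times contributes at most $1+2\beta\sqrt N\le3\beta\sqrt N$ to the sum of the bonuses $b_t$ along the observed trajectories. There are $H|\mathcal Z|K$ triples and $nH$ visits, so the Cauchy–Schwarz inequality gives
$$
\mathbf E\sum_{t\le n}W_t\le3\beta H\sqrt{|\mathcal Z|Kn}.
$$
Put $\hat\varepsilon=\max_\pi\|v(\pi)-\hat v_\tau(\pi)\|$, which never exceeds $\sqrt m$. Since $u_\tau\le\frac1n\sum_tu_t$,
$$
\mathbf E\hat\varepsilon\le\sqrt m\Big(6\beta H^2\sqrt{|\mathcal Z|K/n}+1/T\Big).\tag{6}
$$

**Committing.** The Hausdorff distance between $S$ and $\hat S$ is at most $\hat\varepsilon$. Theorem 2 with $\varepsilon=\max\{\hat\varepsilon,1/T\}$ gives
$$
\|\Phi(S)-\Phi(\hat S)\|\le14mL^3(\hat\varepsilon+1/T).\tag{7}
$$
If $\hat\varepsilon>1/2$, then (7) holds because its left side is at most $\sqrt m$.

The point $s=\sum_\pi\alpha_\pi v(\pi)$ is within $\hat\varepsilon$ of $\Phi(\hat S)$. Given $\alpha$, the vectors $v(\pi_t)$ for $t>n$ are independent with mean $s$. Hence $\mathbf E\|\sum_{t>n}(v(\pi_t)-s)\|\le\sqrt{mT}$. Combining these facts with (6) and (7),
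$$
\begin{aligned}
T\,\mathbf E\|\bar v_T-\Phi(S)\|&\le\sqrt m\,n+\sqrt{mT}+15mL^3(T\,\mathbf E\hat\varepsilon+1)\\
&\le\sqrt m\,\big(n+\sqrt T+120\,GT/\sqrt n\big)\\
&\le123\sqrt m\,(GT)^{2/3}.\qquad∎
\end{aligned}
$$

## E Proof of Theorem 4

Put $c=10^{-4}$, $R=cT^{5/8}$ and $r=T^{-1/8}$. Choose $T_0$ so that $R\ge\sqrt T$ and $r\le\rho$ for $T\ge T_0$.

Suppose that every instance has an efficient point violating the conclusion, and call that point $F(\mu)$. The two-sided case of Appendix A then applies, with
$$
\eta=22cT^{-3/8}\le r/8,\qquad 3\Lambda(4r)=3\big(440c^{3/2}r+66cT^{-3/8}\big)\le r/4 .
$$

All frames below have radius $r$. A *turn* increases the angle by $1/(r\sqrt T)$, stopping at $\pi/2$ if necessary. By Lemma 3, a turn changes the position by at most $\eta/r\le1/8$.

Efficiency forces $\varphi=1$ at angle $0$ and $\varphi=-1$ at angle $\pi/2$. Turning a frame with center $O$ from angle $0$ therefore produces a frame with $|\varphi|\le1/4$. From this frame, repeat the following round.

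1. Make $\lfloor r/(4\eta)\rfloor\ge r/(8\eta)$ turns. Throughout them $|\varphi|\le1/2$, so the angle stays below $\pi/2$. It therefore increases by at least $1/(8\eta\sqrt T)$.
2. Use Lemma 4 to recenter the frame at its target. The target is at least $r/2$ from all four ends, so the lemma applies. The center moves by at most $r/2$, and the new frame again has $|\varphi|\le1/4$.

During $M=\lceil4\pi\eta\sqrt T\rceil$ rounds the center moves by at most
$$
Mr/2\le44\pi c+r/2<\rho,
$$
so all these rounds are valid. Together they increase the angle by at least $\pi/2$, although it stays below $\pi/2$. This is a contradiction. ∎

## F Proofs of Propositions 1 and 2

**Proposition 1.** Let $t^*$ be the minimal maximal loss and let $s$ be a minimizer. We claim that $s=I-t^*\mathbf 1$. This is clear if $t^*=0$. Otherwise, suppose that $I_1-s_1<t^*$. Mixing $s$ with a small amount of a maximizer of the second objective makes both losses smaller than $t^*$, a contradiction. The other coordinate is symmetric.

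The minimizer is therefore unique. It is efficient because a dominating point would be another minimizer.

A Hausdorff perturbation of size $\varepsilon$ changes each $I_i$ by at most $\varepsilon$ and $t^*$ by at most $2\varepsilon$. This gives the Lipschitz bound. That bound implies (7), which is the only stability property of $\Phi$ used in Appendix D. ∎

**Proposition 2.** Let $T\ge2$ and $u=\mu_2-\mu_1$, with positive and negative parts $u_+$ and $u_-$. Define
$$
\alpha_2(u)=\|u_+\|^2/\|u\|^2,\qquad \alpha_1(u)=\|u_-\|^2/\|u\|^2,
$$
and set both to $1/2$ when $u=0$. Let $F=\alpha_1\mu_1+\alpha_2\mu_2$. If one arm dominates the other, it receives weight one. Otherwise the whole segment between them is efficient. So $F$ is a target.

There is no regret when $u=0$, so assume $u\ne0$. The inequality $\big\|u/\|u\|-u'/\|u'\|\big\|\le2\|u-u'\|/\|u\|$ gives
$$
\big|\sqrt{\alpha_a(u)}-\sqrt{\alpha_a(u')}\big|\le2\|u-u'\|/\|u\|,\tag{8}
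$$
and (8) is trivial for $u'=0$.

Pull the arms in pairs, and let $\hat u_n$ be the difference of the sample means after $n$ pairs. Put $\gamma=2\sqrt{m\log(2mT^2)}$ and
$$
\bar\alpha_a(n)=\sup\{\alpha_a(u'):\|u'-\hat u_n\|\le\gamma/\sqrt n\}.
$$
At the first $n$ for which some arm $a$ has $\bar\alpha_a(n)\le n/T$, retire that arm and use the other for the remaining rounds. If this never happens, make any leftover pull arbitrarily. In that case let $n=\lfloor T/2\rfloor$, and let $a$ be an arm with $\alpha_a(u)\le1/2$.

With probability at least $1-1/T$, we have $\|\hat u_j-u\|\le\gamma/\sqrt j$ for all $j\le T$. Work on this event. The number $N_a$ of pulls of arm $a$ is $n$ or $n+1$, and $T\alpha_a(u)\le n+1$.

If $n\ge2$, put $y=\sqrt{(n-1)/T}$. No arm was retired at $n-1$, so (8) gives
$$
y\le\sqrt{\alpha_a(u)}+\frac{4\gamma}{\|u\|\sqrt{n-1}},
\qquad\text{hence}\qquad
y^2-\alpha_a(u)\le2y\big(y-\sqrt{\alpha_a(u)}\big)\le\frac{8\gamma}{\|u\|\sqrt T}.
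$$
Thus $|N_a-T\alpha_a(u)|\le2+8\gamma\sqrt T/\|u\|$, and this also holds for $n=1$.

Finally, $T\|\bar v_T-F\|=|N_a-T\alpha_a(u)|\,\|u\|$, and the failure event contributes at most $\sqrt m$ in expectation. Therefore $T\,\mathbf E\|\bar v_T-F\|\le3\sqrt m+8\gamma\sqrt T$. ∎
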